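\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\boldtitle}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Sg}{\varSigma}
\newcommand{\As}{A_\star}
\newcommand{\Ss}{\varSigma_\star}
\newcommand{\hA}{\hat A}
\newcommand{\hS}{\hat\varSigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nj}{N_{\mathrm{joint}}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\LS}{LS}

\begin{document}
\begin{frontmatter}
\title{The Computational Price of Joint Identification under Elliptical Noise:\\ An Algorithm and a Matching Statistical Query Bound}
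\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many transitions an efficient algorithm needs to identify both the dynamical matrix $A$ and the noise covariance $\Sg$ of a linear system, in Frobenius norm. The noise has a known elliptical base density, which may be multimodal or discontinuous and is subject only to two moment conditions, and $\Sg$ is well conditioned. We introduce an explicit information profile $\J(r,s)$ of the two error levels. An annealed reweighted least-squares estimator succeeds with $d/\inf\J$ transitions, up to logarithmic factors, where the infimum is over the error levels that miss the target. This holds for independent Gaussian states, and for one stable trajectory with sub-Gaussian noise. For independent Gaussian states, a statistical query lower bound matches it for every such density. The formula shows that joint identification can be harder than its two parts. For some smooth densities, each matrix can be identified efficiently when the other is known, and exhaustive search identifies both from as many samples, yet efficient statistical query algorithms need polynomially more to identify both.
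\end{abstract}

\begin{keyword}
linear systems \sep system identification \sep noise covariance identification \sep elliptical distributions \sep sample complexity \sep statistical queries
\end{keyword}
\end{frontmatter}

\section{Introduction}

The finite-sample theory of linear system identification is largely a theory of ordinary least squares (OLS), whose error after $N$ transitions of a stable $d$-dimensional system is of order $\sqrt{d/N}$ \cite{simchowitz,sarkar,zhou}. The shape of the noise distribution can carry much more information than OLS uses. For instance, noise with a sharp boundary allows error of order $1/N$ \cite{li,zeng}.

Hu and Li \cite{huli} proposed to use a known shape to estimate the dynamics $A$ and the noise covariance $\Sg$ together. For elliptical noise they wrote their estimators as reweighted least squares, and observed gains over the ``tandem'' procedure that runs OLS and then takes the residual covariance. They also observed a trade-off between accuracy and computation. Their error bounds have the OLS order, and they left the analysis of the reweighting iteration open.

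Classical theory suggests that estimating both matrices costs nothing extra. The score for $A$ is odd in the noise and the score for $\Sg$ is even, so the Fisher information is block diagonal. However, an algorithm sees the noise only through its residuals. An error in either matrix blurs them, and may hide the features needed to improve the other matrix. This leads to the following question:
\begin{center}
\textit{How much of the noise shape can an efficient algorithm use\\ when both matrices are unknown, and is it less than when one is known?}
\end{center}

The closest earlier results concern a single unknown location or regression vector. Gupta, Lee, Price and Valiant \cite{glpv,glp} introduced smoothed Fisher information as a finite-sample benchmark, with a one-step estimator based on the smoothed score. For scalar responses and $N\propto d$, fixed points of this quantity describe optimal M-estimation \cite{bean} and message passing \cite{barbier}. Statistical query (SQ) lower bounds for regression are known for particular noise laws \cite{dgklp,compton}, and Compton and Schramm \cite{compton} nearly match theirs with a multiscale descent algorithm. We borrow smoothed scores and multiscale refinement from this literature. These results do not cover an unknown covariance matrix or its interaction with the dynamics.

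\boldtitle{Contributions.} We answer the question, up to logarithmic factors, for elliptical base densities satisfying Assumption~\ref{as:base}, with hardness understood in the SQ model.
\begin{enumerate}
\item We define a profile $\J(r,s)$, the information left in the residuals when $A$ is known to accuracy $r$ and $\Sg$ to accuracy $s$. Logarithmically many reweighted least-squares steps reach the target from $d/\inf\J$ transitions (Theorem~\ref{th:upper}). No convexity or smoothness of the likelihood is needed.
\item For independent Gaussian states and every such density, we prove a matching SQ lower bound (Theorem~\ref{th:lower}). The two separate problems are governed by the restrictions of $\J$ to the two axes.
\item The profile can be much smaller in the interior than on either axis. The joint problem is then harder for SQ algorithms than both separate problems, by an arbitrary polynomial factor, although exhaustive search pays no such price (Theorem~\ref{th:gap}).
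\end{enumerate}

Section~\ref{s:setting} sets up the problem, Section~\ref{s:results} presents the estimator and the results, and Section~\ref{s:examples} treats familiar densities. Full proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{s:setting}

\subsection{Problem Formulation}

\boldtitle{System Setting.} As in \cite{huli}, we observe $N$ transitions
\[
x_i'=\As x_i+\Ss^{1/2}w_i\in\R^d,\qquad d\ge4,
\]
where $w_i$ has a known base density $\phi$ and is independent of $x_i$ and of the earlier transitions. Fix a known constant $K\ge4$.

\begin{assumption}[Base density and scale]\label{as:base}
The density $\phi(w)$ depends only on $|w|$. Thus $w=\sqrt d\,\varrho\,\omega$, with $\omega$ uniform on the unit sphere and independent of the radius $\varrho$. We assume $\E\varrho^2=1$, $\E\varrho^4\le K$, $H:=\E\varrho^{-2}<\infty$, and $K^{-1}I\preceq\Ss\preceq KI$.
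\end{assumption}

The number $H$ will enter only through its logarithm.

\begin{assumption}[Data]\label{as:data}
One of the following holds.
\begin{itemize}
\item[(G)] The states $x_i\sim\mathcal N(0,I)$ are drawn independently of the past.
\item[(T)] The data form one trajectory, $x_1=0$ and $x_{i+1}=x_i'$. Moreover $\sum_{t\ge0}\|\As^t\|\le K$, and $w$ is sub-Gaussian with variance proxy $K^2$.
\end{itemize}
\end{assumption}

\boldtitle{The Three Identification Problems.} Let $c_0=1/200$ and $\epsilon_A,\epsilon_\Sg\in(0,c_0]$. The \emph{joint problem} is to output $(\hA,\hS)$ such that, with probability at least $0.9$,
\[
\|\hA-\As\|_F\le\epsilon_A\sqrt d,\qquad \|\hS-\Ss\|_F\le\epsilon_\Sg\sqrt d .
\]
The \emph{dynamics problem} asks for the first inequality when $\Ss$ is given. The \emph{covariance problem} asks for the second when $\As$ is given.

\boldtitle{Statistical Queries.} An SQ algorithm \cite{feldman} adaptively chooses functions $f(x,x')\in[0,1]$. If $g=\E f$, the oracle $\mathrm{VSTAT}(m)$ returns any number within $\max\{1/m,\sqrt{g(1-g)/m}\}$ of $g$. This is the accuracy of an average over $m$ samples, so $m$ represents sample size, while the number of queries represents running time. The model describes methods based on averages, such as gradient descent and iterative reweighting. It does not contain all polynomial-time algorithms; lattice reduction is a known exception \cite{zadik}.

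\subsection{Preliminaries}

\boldtitle{The Information Profile.} Write $\I(Y)=\int p'^2/p$ for the Fisher information of a real random variable with density $p$. Errors of size $r$ in $A$ and $s$ in $\Sg$ move the radius of a residual by about $(r+s\varrho)/\sqrt d$. In the coordinate
\[
\tau_{r,s}(\varrho):=\int_1^\varrho\frac{\sqrt d}{r+st}\,\mathrm dt
\]
this blur has unit size.

\begin{definition}[Profile]
For $(r,s)\in[0,c_0]^2\setminus\{0\}$ and an independent $Z\sim\mathcal N(0,1)$, let
\begin{equation}\label{eq:profile}
\J(r,s):=s^2+a(r)+\frac1d\,\I\big(\tau_{r,s}(\varrho)+Z\big),\qquad a(r):=\E\frac{r^2}{r^2+\varrho^2}.
\end{equation}
With all infima taken within this square, set
\[
\Nj:=\frac{d}{\inf\limits_{r\ge\epsilon_A\text{ or }s\ge\epsilon_\Sg}\J(r,s)},\quad
N_A:=\frac{d}{\inf\limits_{r\ge\epsilon_A}\J(r,0)},\quad
N_\Sg:=\frac{d}{\inf\limits_{s\ge\epsilon_\Sg}\J(0,s)}.
\]
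\end{definition}

The first two terms of \eqref{eq:profile} measure the information in the directions of the residuals. The last measures the information in their lengths. Clearly $\Nj\ge\max\{N_A,N_\Sg\}$.

\section{Joint Identification}\label{s:results}

Below, $c,C,C_0,C_1,d_0$ are positive absolute constants, and $\epsilon:=\min\{\epsilon_A,\epsilon_\Sg\}$.

\subsection{The Tandem Baseline}

By Jensen's inequality $\J(r,s)\ge s^2+r^2/2$, so $\Nj\le2d/\epsilon^2$. This is the sample size used by the tandem estimator. We start from that estimator and remove the blur gradually, improving at each step whichever matrix the visible part of the density informs.

\subsection{The Annealed Reweighted Least-Squares Estimator}

Choose $C_1$ and then $C_0$ sufficiently large, and put
\[
L=\lceil C_0K\log(NdH/\epsilon)\rceil,\quad \eta=L^{-C_1},\quad n=\Big\lfloor\frac N{2L+2}\Big\rfloor,\quad \kappa_0=\frac{d}{\eta^4n}.
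\]
Split the data into consecutive blocks of length $n$, and use every second block. On a block, write $\LS(u_i):=(\sum_iu_ix_i^\top)(\sum_ix_ix_i^\top)^{-1}$.

\boldtitle{Weights.} Given $(r,s)$, let $\tau=\tau_{r,s}(\varrho)$ and $\alpha=r/(r+s\varrho)$. Take the first $\beta^2\in\{1,1-\frac1L,1-\frac2L,\dots\}$ for which
\begin{equation}\label{eq:beta}
\I\big(\tau+\sqrt{\beta^2-1/L}\,Z\big)\le2j,\qquad\text{where } j:=\I(\tau+\beta Z).
\end{equation}
Let $p$ be the density of $\tau+\beta Z$, and define
\begin{gather*}
f=-\frac{p'}p\,\one\{|p'/p|\le L\},\qquad \psi(t)=\E f(t+\beta Z),\\
j_A=\E[\psi'(\tau)\alpha],\qquad j_\Sg=\E[\psi'(\tau)(1-\alpha)],\qquad
\tilde a=a(r)-\frac2d\,\E\frac{r^2\varrho^2}{(r^2+\varrho^2)^2}.
\end{gather*}

\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{
\textbf{Start.} Compute the tandem estimate $(\hA,\hS)$ on the first block. Clip the eigenvalues of $\hS$ to $[\frac1{2K},2K]$. Set $P=\hS^{-1/2}$ and $r=s=\sqrt{\kappa_0}$.

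\smallskip
\textbf{While} $r\ge\epsilon_A$ or $s\ge\epsilon_\Sg$, take a new block and compute
\[
v_i=P(x_i'-\hA x_i)/\sqrt d,\qquad \hat v_i=v_i/|v_i|,\qquad \psi_i=\psi(\tau_{r,s}(|v_i|)).
\]
(I) If $a(r)\ge\kappa_0$, add $\frac{\sqrt d}{\tilde a}P^{-1}\LS\big(\frac{r^2v_i}{r^2+|v_i|^2}\big)$ to $\hA$ and halve $r$.

(II) Otherwise, if $j_A\ge j_\Sg$, add $\frac{rd}{j_A}P^{-1}\LS(\psi_i\hat v_i)$ to $\hA$ and halve $r$.

(III) Otherwise, replace $P$ by $(I-\hat S)P$ and then halve $s$, where
\[
\hat S=\frac{s\sqrt d}{j_\Sg\,n}\sum_i\psi_iT(\hat v_i),\qquad T(u):=\tfrac12\big((d+2)uu^\top-I\big).
\]
\textbf{Output} $\hA$ and $\hS=(P^\top P)^{-1}$.}}

\medskip
If $\Ss$ is given, use it and set $s=0$. If $\As$ is given, use it and set $r=0$. The updates are weighted sums of the kind used in \cite{kent,huli}. The schedule and the weight functions are determined by integrals against the law of $\varrho$ and do not depend on the data. We regard them as precomputed. The estimator then takes $O(Nd^2+Ld^3)$ operations and at most $N$ weight evaluations.

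\subsection{Sample Complexity}

\begin{theorem}[Upper bound]\label{th:upper}
Under Assumptions~\ref{as:base} and~\ref{as:data}, if $N\ge L^C\Nj$, the estimator stops within $L$ rounds and solves the joint problem. The same holds for the dynamics and covariance problems with $N_A$ and $N_\Sg$ in place of $\Nj$.
\end{theorem}

\begin{proof}[Proof sketch]
The errors are kept a factor $\eta$ below $(r,s)$. The profile guarantees that one of the three updates has a slope large enough to overcome its sampling error. The slope $j$ can be polynomially small, so the nonlinearity must be bounded relative to $j$. Condition \eqref{eq:beta} makes this possible. See \ref{a:upper}.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Under Assumptions~\ref{as:base} and~\ref{as:data}(G), let $d\ge d_0$ and $m,Q\ge2$ satisfy
\[
\log Q\cdot\log(md)\le cd,\qquad m\le\frac{\Nj}{\log Q\cdot\log^C(md)}.
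\]
Then no algorithm making at most $Q$ queries to $\mathrm{VSTAT}(m)$ solves the joint problem for all systems with $\|\As\|\le\frac12$ and $\frac14I\preceq\Ss\preceq4I$. The same holds for the dynamics and covariance problems with $N_A$ and $N_\Sg$.
\end{theorem}

\begin{proof}[Proof sketch]
Perturb both matrices at random, at a point $(r,s)$ where $\J$ is small. All Hermite components of a query's expectation are controlled by $\J(r,s)$, so the oracle can answer without looking at the perturbation. See \ref{a:lower}.
\end{proof}

\subsection{Joint Identification Can Be Harder than Both of Its Parts}

\begin{theorem}[Separation]\label{th:gap}
Let $W\ge d\ge d_0$ and $\epsilon_A=\epsilon_\Sg=\epsilon=W^{-4}d^{-1/2}$. There is a smooth positive base density satisfying Assumption~\ref{as:base} with $K=100$ and $H\le C$ for which the following hold under Assumption~\ref{as:data}(G).
\begin{itemize}
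\item[(a)] The estimator above solves the dynamics problem, and also the covariance problem, from $d^2W^6\log^CW$ transitions.
\item[(b)] An exponential-time estimator solves the joint problem from $d^2W^6\log^CW$ transitions.
\item[(c)] An algorithm that solves the joint problem with $Q\ge2$ queries to $\mathrm{VSTAT}(m)$, where $\log Q\cdot\log W\le cd$, needs $m\ge d^2W^8/(\log Q\cdot\log^CW)$.
\end{itemize}
\end{theorem}

Since $d^2W^8=d/\epsilon^2$, part (c) says that efficient SQ algorithms gain only logarithmic factors over the tandem estimator here. Taking $W$ to be a power of $d$ makes the gap $W^2$ an arbitrarily large polynomial.

\begin{proof}[Proof sketch]
Add two rare shells, at radii $W$ and $1/W$, to Gaussian noise, and put a fine radial ripple on each. The outer ripple is visible despite the error in $A$ and can correct it, but the error in $\Sg$ erases it. The inner ripple is visible despite the error in $\Sg$ and can correct it, but the error in $A$ erases it. See \ref{a:gap}.
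\end{proof}

Periodic densities are a known source of hardness \cite{clwe,dgklp}. The new feature here is that each unknown matrix hides the information about the other.

\section{Examples}\label{s:examples}

\begin{example}[Gaussian scale mixtures]\label{ex:mix}
Let $\varrho=v\chi$, where $\chi=|g|/\sqrt d$ for a standard Gaussian vector $g$, and $v$ is independent of $g$. Fix $v$. The score of $t=\log\varrho$ is $d(1-\chi^2)$. Also $\theta:=\mathrm dt/\mathrm d\tau=(s+r/\varrho)/\sqrt d$ satisfies $|\mathrm d\theta/\mathrm dt|\le\theta$. Hence
\[
\I(\tau)\le\E\big[\theta^2(d|1-\chi^2|+1)^2\big]\le C(s+r/v)^2 .
\]
Using $\I(\tau+Z)\le\min\{1,\I(\tau)\}$ and convexity to average over $v$, we get $\J(r,s)\asymp s^2+a(r)$. Thus $\Nj\asymp\max\{N_A,N_\Sg\}$. In particular, joint identification has no extra price of this kind for the Student-t family of \cite{huli} with more than four degrees of freedom.
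\end{example}

\begin{example}[Uniform noise on an unknown ellipsoid]
Let $\phi$ be uniform on a ball. Then $\tau$ has a largest value $\tau_+$, and $\P(\tau\ge\tau_+-1)\ge c\min\{1,\sqrt d(r+s)\}$. Fact (F1) of \ref{a:tools} with $F(t)=e^{t-\tau_+}$ gives $\I(\tau+Z)\ge e^{-1}\E e^{\tau-\tau_+}$. Hence $\J(r,s)\ge c(r+s)/\sqrt d$ and $\Nj\le Cd^{3/2}/\epsilon$. Up to logarithmic factors, both matrices are identified from one stable trajectory with error $\min\{\sqrt{d/N},d^{3/2}/N\}$.
\end{example}

\section{Conclusion}

For elliptical noise, one function of two error levels gives both the sample size of an efficient estimator and a matching SQ lower bound. It also exposes a coupling between dynamics and covariance that the Fisher information does not show. Our lower bound is limited to SQ algorithms and independent Gaussian states, and our errors are measured in Frobenius norm. Lower bounds on a single trajectory, operator-norm guarantees and non-elliptical base densities are not treated here.

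\appendix

\boldtitle{Notations.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ for the Euclidean, operator and $L^q$ norms, and $\|M\|_+:=\|M\|_F+|\tr M|$. The density of $\mathcal N(0,\beta^2)$ is $\gamma_\beta$. Given $(r,s)$, put
\begin{equation}\label{eq:zeta}
\nu=\nu(\varrho):=\sqrt d\,(s+r/\varrho),\quad \bar\nu:=\min\{\sqrt d,\nu\},\quad \zeta:=\E\bar\nu^2\le4d\,(s^2+a(r)).
\end{equation}
Facts (F1)--(F5) are collected in \ref{a:tools}.

\section{Proof of Theorem~\ref{th:upper}}\label{a:upper}

In this section $X\lesssim Y$ and $X=\tO(Y)$ mean $|X|\le L^CY$, where $C$ does not depend on $C_1$. Thus $\tO(\eta^2)\le\eta/2$ once $C_1$ is large. Put $\kappa=\eta^{-4}\kappa_0$. If the exponent in the theorem is large enough, then $\J(r,s)\ge\kappa$ in every round, and $n\ge\eta^{-8}d/3$. Also, $e^{-L}$ is smaller than any fixed power of $1/N$ that we need.

\boldtitle{The Schedule.} In a round of type (II) or (III) we have $s^2,a(r)\le\kappa_0$. Therefore $1\ge\I(\tau+Z)\ge d\kappa/2\ge1/N$. Since $\I(\tau+\beta Z)\le\beta^{-2}$, this information cannot double $\lfloor L/2\rfloor$ times in succession. So \eqref{eq:beta} holds for some $\beta^2\ge1/2$, and
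\begin{equation}\label{eq:radial}
d\kappa\le2,\qquad j\ge d\kappa/2,\qquad \zeta\le16\eta^4j,\qquad s\sqrt d\le1.
\end{equation}
The score $p'/p$ is sub-Gaussian by (F1). Hence $\E\psi(\tau)=O(e^{-L})$ and $j_A+j_\Sg=\E\psi'(\tau)=j-O(e^{-L})$. The slope used in the round is thus at least $j/3$.

Since $|\psi'|\le2L$, we have $j_A\le2L\sqrt H\,r/s$ and $j_\Sg\le2Ls/r$. A round of type (I) requires $r^2H\ge\kappa_0$. In every round $\max\{r,s\}\ge\epsilon$. It follows that the number being halved is always at least $\epsilon/(6LN\sqrt H)$. So there are at most $L$ rounds.

\boldtitle{The Invariant.} Define $S$ by $I+S=(P\Ss P^\top)^{1/2}$. We show that, at the start and after each round,
\begin{equation}\label{eq:inv}
\|\hA-\As\|_F\le\eta r\sqrt d,\qquad \|S\|_F\le\eta s\sqrt d,\qquad \|P^{\pm1}\|\le4K,
\end{equation}
and also $|\tr S|\le\eta s\sqrt d$ if $d\kappa\le2$. Each step will fail with probability at most $C/L^2$. The theorem then follows from $\Ss-\hS=P^{-1}((I+S)^2-I)P^{-\top}$. If $r=0$ or $s=0$, the corresponding error vanishes and its terms below are omitted.

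\begin{lemma}[States]\label{l:design}
Let $M$ be a matrix determined by the previously used blocks. With probability at least $1-L^{-2}$, the current block satisfies
\[
\max_i|x_i|\lesssim\sqrt d,\qquad \max_i|Mx_i|\lesssim\|M\|_F,\qquad \Big\|\Big(\frac1n\sum_ix_ix_i^\top\Big)^{-1}\Big\|\lesssim1 .
\]
\end{lemma}

\begin{proof}
Under (T), every state is sub-Gaussian with variance proxy $\tO(1)$. Some $t\le2K$ has $\|\As^t\|\le1/2$, so $\|\As^t\|\le e^{-L}$ for all $t\ge n$. After an unused block, $x_i$ is therefore, with probability $1-e^{-L}$, a vector of norm at most $1$ plus a sub-Gaussian vector independent of $M$. The first two claims follow from (F3), as they do under (G).

For a unit vector $u$, symmetry of the noise and the Paley--Zygmund inequality show that $|u^\top x_i|\ge1/L$ with probability at least $L^{-C}$, given the earlier states ($i\ge2$). By Chernoff's bound this occurs for at least $nL^{-C}/4$ indices, except with probability $e^{-cnL^{-C}}$. A union bound over an $e^{-L}$-net of the sphere, of size at most $e^{2dL}$, proves the last claim.
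\end{proof}

\boldtitle{Initialization.} Let $V=\frac1n\sum w_iw_i^\top$ and $X=\frac1n\sum w_ix_i^\top$. Second moments and Markov's inequality give $\|X\|_F+\|V-I\|_+\lesssim d/\sqrt n$. By Lemma~\ref{l:design},
\[
\|\hA-\As\|_F\lesssim d/\sqrt n=\eta^2\sqrt{\kappa_0d}.
\]
Before clipping, $\hS=\Ss^{1/2}(V-D)\Ss^{1/2}$, where $D=X(\frac1n\sum x_ix_i^\top)^{-1}X^\top$. Here $0\preceq D\preceq V$ and $\tr D\lesssim d^2/n$. Thus
\[
\|D\|_F^2\le\tr(DV)\le\tr D+\|D\|_F\|V-I\|_F ,
\]
which gives $\|D\|_F\lesssim d/\sqrt n$. Clipping is a Frobenius projection onto a convex set containing $\Ss$, so $\|S\|_F\lesssim d/\sqrt n$.

If $d\kappa\le2$, then $d/\sqrt n\le2\eta^4$ and clipping is inactive. The matrix $I+S$ then has the eigenvalues of $(V-D)^{-1/2}$. A second-order expansion gives $|\tr S|\lesssim d/\sqrt n$. This proves the invariant at the start.

\boldtitle{Residuals in a Round.} Condition on the previously used blocks, and put $\Delta=P(\As-\hA)$. By polar decomposition and rotation invariance, a residual has the form
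\[
v=\varrho\omega+h,\qquad h=\varrho S\omega+\Delta x/\sqrt d,
\]
with $(\varrho,\omega)$ independent of $x$. Call $x$ \emph{good} if $|x|\lesssim\sqrt d$ and $|\Delta x|\lesssim\eta r\sqrt d$. By Lemma~\ref{l:design} we may assume that all states of the block are good. For good $x$, (F3) gives
\begin{equation}\label{eq:h}
|S\omega|\lesssim\eta s,\qquad |h|\lesssim\eta(r+s\varrho),
\end{equation}
outside a set of $\omega$ of probability $e^{-L}$.

Suppose an update adds $P^{-1}\LS(u_i)$ to $\hA$, and that for good $x$,
\begin{equation}\label{eq:suffices}
\big|\E[u\mid x]-\Delta x\big|\lesssim\eta^2r\sqrt d,\qquad \E[|u|^2\mid x]\lesssim\eta^4r^2n .
\end{equation}
The biases then contribute $\tO(\eta^2r\sqrt d)$ to $\|\LS(u_i)-\Delta\|_F$, by the last claim of Lemma~\ref{l:design}. The centered terms $(u_i-\E[u_i\mid x_i])x_i^\top\one\{x_i\text{ good}\}$ are martingale differences. Their average has mean squared Frobenius norm $\tO(\eta^4r^2d)$. By Markov's inequality the new error is $\tO(\eta^2r\sqrt d)$, so \eqref{eq:inv} holds with $r/2$. For rounds (I) and (II) it therefore suffices to check \eqref{eq:suffices}.

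\boldtitle{Round (I).} Let $\Phi(v)=r^2v/(r^2+|v|^2)$. By symmetry,
\[
\E\Phi(\varrho(I+S)\omega)=0,\qquad \E\nabla\Phi(\varrho\omega)=\tilde aI,\qquad \tilde a\ge a(r)/2 .
\]
Also $\|\nabla\Phi\|\le1$ and $\|\nabla^2\Phi(v)\|\le Cr^2(r^2+|v|^2)^{-3/2}$. Under \eqref{eq:h}, $\nabla\Phi$ differs from $\nabla\Phi(\varrho\omega)$ by $\tO(\eta)\,r^2/(r^2+\varrho^2)$ along the segment from $\varrho(I+S)\omega$ to $v$. Integrating along this segment,
\[
\E[\Phi(v)\mid x]=\tilde a\,\Delta x/\sqrt d+\tO(\eta^2r\tilde a).
\]
Moreover $\E[|\Phi(v)|^2\mid x]\le Cr^2\tilde a$. Since $d/\tilde a\le2\eta^4n$, the vector $u=\sqrt d\,\Phi(v)/\tilde a$ satisfies \eqref{eq:suffices}.

\medskip
The other two rounds use the following expansion.

\begin{lemma}[Linearization relative to the slope]\label{l:taylor}
In a round of type (II) or (III),
\[
\E\sup_{|t|\le1}\big(|\psi(\tau+t)|+|\psi'(\tau+t)|\big)^2\le Cj .
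\]
If $|u_1|,|u_2|\le u\le1/L$ and $U=\alpha u_1+(1-\alpha)u_2$, then
\[
\big|\E\psi(\tau+U)-\E\psi(\tau)-j_Au_1-j_\Sg u_2\big|\le CLju^2 .
\]
\end{lemma}

\begin{proof}
By (F2), $|\psi^{(k)}(t)|^2\le k!\,2^k\,\E f(t+\beta Z)^2$. Summing the Taylor series and using $\E f(\tau+\beta Z)^2\le j$ proves the first claim.

Let $\beta_0^2=\beta^2-1/L$, $Y=\tau+\beta_0Z$ and $f_1=f*\gamma_{1/\sqrt L}$. Then $\psi=f_1*\gamma_{\beta_0}$, and (F2) gives $\|f_1^{(k)}(Y)\|_2^2\le k!\,L^kj$. As a function of $\tau$, $\alpha$ is Lipschitz with constant $s/\sqrt d\le\sqrt j$. Extend it by a constant outside the range of $\tau_{r,s}$. The function $b=U^k$ is then bounded by $u^k$ and is $2ku^k\sqrt j$-Lipschitz. Gaussian integration by parts gives
\begin{align*}
\E[\psi^{(k)}(\tau)b(\tau)]={}&\beta_0^{-1}\E\big[Zf_1^{(k-1)}(Y)\,b(Y)\big]\\
&+\beta_0^{-1}\E\big[Zf_1^{(k-1)}(Y)\,(b(\tau)-b(Y))\big].
\end{align*}
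In the first term replace $Z$ by $\E[Z\mid Y]$, and note that $\|\E[Z\mid Y]/\beta_0\|_2^2\le2j$ by \eqref{eq:beta}. In the second use the Lipschitz bound. By Cauchy--Schwarz, the total is at most $Ck\sqrt{(k-1)!}\,L^{(k-1)/2}u^kj$ in absolute value. Divide by $k!$ and sum over $k\ge2$.
\end{proof}

Fix a good $x$, and set
\[
U_A=\omega^\top\Delta x/r,\qquad U_\Sg=\sqrt d\,\omega^\top S\omega/s,\qquad \Psi=\psi(\tau_{r,s}(|v|)).
\]
By (F3) and the trace bound, $U_A,U_\Sg=\tO(\eta)$ outside a set of $\omega$ of probability $Ce^{-L}$. The exceptional $\omega$ contribute negligibly below, because $|\psi|\le L$ and the other factors are bounded by powers of $N$. For the remaining $\omega$, \eqref{eq:h} gives
\begin{equation}\label{eq:dir}
|\hat v-\omega|\le2\bar\nu/\sqrt d .
\end{equation}
If $\nu\le1$, then $|v|=\varrho+\omega^\top h+O(|h|^2/\varrho)$. Since $\tau_{r,s}'=d/(\nu\varrho)$ and $|\tau_{r,s}''|\le\tau_{r,s}'/\varrho$, we obtain
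\[
\tau_{r,s}(|v|)=\tau+\alpha U_A+(1-\alpha)U_\Sg+\tO(\eta^2\nu).
\]
The event $\nu>1$ has probability at most $\zeta$. By the first part of Lemma~\ref{l:taylor}, replacing $\Psi$ by $\psi(\tau+\alpha U_A+(1-\alpha)U_\Sg)$ changes its average over $\varrho$ by at most $C\sqrt{j\zeta}+2L\zeta\lesssim\eta^2j$. The lemma and \eqref{eq:radial} now give
\begin{equation}\label{eq:key}
\begin{gathered}
\E_\varrho\Psi=j_AU_A+j_\Sg U_\Sg+R(\omega),\qquad \|R\|_2\lesssim\eta^2j,\\
\E_\varrho\Psi^2\le Cj,\qquad \E_\varrho\big[|\Psi|(\bar\nu+\bar\nu^2)\big]\lesssim\eta^2j .
\end{gathered}
\end{equation}

\boldtitle{Round (II).} We have $\E[U_\Sg\omega]=0$ and $\E[U_A\omega]=\Delta x/(rd)$. Bessel's inequality gives $\sqrt d\,|\E[R\omega]|\le\|R\|_2$. By \eqref{eq:dir} and \eqref{eq:key},
\[
\sqrt d\,\E[\Psi\hat v\mid x]=\frac{j_A\Delta x}{r\sqrt d}+\tO(\eta^2j).
\]
So $u=rd\,\Psi\hat v/j_A$ has the bias required in \eqref{eq:suffices}. Its second moment is at most $Cr^2d^2/j\le C\eta^8r^2n$, as required.

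\boldtitle{Round (III).} The moments of $\omega$ give $\E[U_AT(\omega)]=0$ and $\E[U_\Sg T(\omega)]=S/(s\sqrt d)$. Also $\tr T=1$ on the sphere. For symmetric $M$ with $\|M\|_F=1$ we have $\E\langle M,T(\omega)\rangle^2\le2$ and $\E\,d|M\omega|^2=1$. By \eqref{eq:dir},
\[
|\langle M,T(\hat v)-T(\omega)\rangle|\le C\big(\sqrt d\,|M\omega|\,\bar\nu+\bar\nu^2\big).
\]
Combining these with \eqref{eq:key},
\[
\Big\|\E[\Psi T(\hat v)\mid x]-\frac{j_\Sg S}{s\sqrt d}\Big\|_+\lesssim\eta^2j .
\]
Since $\|T\|_+\le Cd$, the martingale part of $\hat S$ is $\tO\big(s\sqrt d\sqrt{d^2/(nj)}\big)$ by Markov's inequality. Thus $\|\hat S-S\|_+\lesssim\eta^2s\sqrt d$.

Write $(I-\hat S)(I+S)=I+F$. We have $\|\hat SS\|_+\le2\|\hat S\|_F\|S\|_F\lesssim\eta^2s^2d$ and $s\sqrt d\le1$, so $\|F\|_+\lesssim\eta^2s\sqrt d$. The new $S$ equals $(I+G)^{1/2}-I$ with $G=F+F^\top+FF^\top$. It differs from $G/2$ by at most $\|G\|_F^2$ in nuclear norm. Hence its $\|\cdot\|_+$ norm is $\tO(\eta^2s\sqrt d)\le\eta s\sqrt d/2$. This also gives $\|P^{\pm1}\|\le4K$, and complet the induction. \qed

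\section{Proof of Theorem~\ref{th:lower}}\label{a:lower}

Fix $(r,s)$. Let $k=\lfloor d/2\rfloor$, and split $w=(w_1,w_2)$ with $w_1\in\R^k$. Let $\varGamma=[\varGamma_1,\varGamma_2]$ be a standard Gaussian matrix with blocks of sizes $k\times d$ and $k\times(d-k)$. Set
\begin{equation}\label{eq:prior}
\As=\frac{30r}{\sqrt d}\begin{bmatrix}\varGamma_1\\0\end{bmatrix},\qquad \Ss=BB^\top,\qquad
B=\begin{bmatrix}I&30s\varGamma_2/\sqrt d\\0&I\end{bmatrix}.
\end{equation}
With probability $1-e^{-cd}$ this system lies in the class of the theorem. Since $Bw$ and $\Ss^{1/2}w$ have the same law, a transition is distributed as
\[
x'=(w_1+\varGamma z,\;w_2),\qquad z:=\frac{30}{\sqrt d}(rx,\,sw_2).
\]
Put $\hat z=z/|z|$ and $\sigma=|z|/\sqrt2$. For an independent $Z\sim\mathcal N(0,I_k)$, let
\[
Y=(w_1+\sigma Z,\,w_2),\qquad \lambda=\frac1k\,\E\Big[\big|\E[Z\mid Y,x]\big|^2\,\Big|\,x,w_2\Big].
\]
Then $\lambda\le1$ depends only on $|x|$ and $|w_2|$. By rotation invariance, the conditional covariance of $\E[Z\mid Y,x]$ is $\lambda I$.

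\begin{lemma}[The profile bounds the information]\label{l:compare}
For $\ell\ge C$,
\[
\E\lambda\le\ell^C\big(\J(r,s)+e^{-\ell}+e^{-cd}\big).
\]
\end{lemma}

\begin{proof}
Condition on $x$ with $\frac14\le|x|^2/d\le4$, at a cost $e^{-cd}$. Write $(|w_1|,|w_2|)=\sqrt d\,\varrho(\cos\vartheta,\sin\vartheta)$. The angle is independent of $\varrho$ and has density $\pi(\vartheta)\propto\cos^{k-1}\vartheta\,\sin^{d-k-1}\vartheta$. It is within $0.2$ of $45^\circ$, in radians, with probability $1-e^{-cd}$. Put $j_1=\I(\tau+Z_0)$ for a scalar standard Gaussian $Z_0$.

\emph{Reduction to the plane.} Let $e$ be the direction of $w_1+\sigma Z$, and take $Z_0=Z^\top w_1/|w_1|$. By symmetry, $\E[Z\mid Y]=e\,\E[e^\top Z\mid Y]$. Moreover
\[
|e^\top Z-Z_0|\le2|Z|\min\{1,\sigma|Z|/|w_1|\},
\]
whose second moment is at most $C\zeta+Cde^{-cd}$. Define $\tilde\varrho$ and $\tilde\vartheta$ by
\[
\tilde\varrho(\cos\tilde\vartheta,\sin\tilde\vartheta)=\big(\varrho\cos\vartheta+\sigma Z_0/\sqrt d,\ \varrho\sin\vartheta\big),
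\]
and put $\tilde\tau=\tau_{r,s}(\tilde\varrho)$. Then $Y$ is a function of $(\tilde\varrho,\tilde\vartheta)$ and of variables independent of $(\varrho,\vartheta,Z_0)$. So it suffices to bound $\E F_0^2$, where $F_0=\E[Z_0\mid\tilde\varrho,\tilde\vartheta]$.

Let $\mathcal G$ be the event that $\nu(\tilde\varrho)\le\ell^{-5}$ and $22.5^\circ\le\tilde\vartheta\le67.5^\circ$. It holds if $\nu(\varrho)\le\ell^{-5}/2$, $|Z_0|\le\ell$ and $\vartheta$ is typical as above. Set $F=F_0\one_{\mathcal G}\one\{|F_0|\le\ell\}$. Since $F_0$ is sub-Gaussian,
\[
\E F_0^2\le\E F^2+\ell^C(\zeta+e^{-\ell}+e^{-cd}),\qquad \E F^2=\E[Z_0F].
\]

\emph{Comparison of kernels.} Note that $\sigma$ is a function of $(\tilde\varrho,\tilde\vartheta)$. On $\mathcal G$,
\[
\beta:=\frac{\sigma\cos\tilde\vartheta}{r+s\tilde\varrho}\in[2,43].
\]
Given $\varrho$, a change of variables shows that the density of $(\tilde\tau,\tilde\vartheta)$ is
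\[
\pi(\vartheta)\,\gamma_1(Z_0)\,\frac{\tilde\varrho\,(r+s\tilde\varrho)}{\sigma\varrho\cos\vartheta},
\]
where $\vartheta$ and $Z_0$ are now functions of $(\varrho,\tilde\tau,\tilde\vartheta)$.

Consider the part of $\mathcal G$ where $|\tilde\tau-\tau|\le C\ell$. Since $\mathrm d\varrho/\mathrm d\tau=\nu\varrho/d$, both $\tilde\varrho/\varrho-1$ and $\tilde\vartheta-\vartheta$ are $O(\ell\nu/d)$ there. Also
\[
Z_0=\frac{\sqrt d\,(\tilde\varrho^2-\varrho^2)}{\sigma(\tilde\varrho\cos\tilde\vartheta+\varrho\cos\vartheta)}=\frac{\tilde\tau-\tau}\beta\big(1+O(\ell\nu/d)\big),
\]
and $|(\log\pi)'|\le Cd$ on the relevant angles. So on this part the density equals
\[
\pi(\tilde\vartheta)\,\gamma_\beta(\tilde\tau-\tau)\,\big(1+O(\ell^3\nu)\big).
\]
The rest of $\mathcal G$ contributes at most $e^{-\ell}$ to the integrals below, by Gaussian tails. This holds for the true kernel, where it forces $|Z_0|>\ell$, and for the Gaussian one.

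Let $p_\beta$ be the density of $\tau$ convolved with $\gamma_\beta$. Integrating over $\varrho$,
\[
\E F^2=-\iint_{\mathcal G}F\,\beta\,p_\beta'(\tilde\tau)\,\pi(\tilde\vartheta)\,\mathrm d\tilde\tau\,\mathrm d\tilde\vartheta+O\big(\ell^4\sqrt{\zeta\,\E F^2}+e^{-\ell}\big).
\]
The same comparison gives $\iint F^2p_\beta\,\pi\le2\E F^2+e^{-\ell}$. Although $\beta$ varies from point to point, Cauchy--Schwarz gives the pointwise bound
\[
\frac{p_\beta'^2}{p_\beta}\le\frac{p_1'^2}{p_1}*\gamma_{\sqrt{\beta^2-1}}\le C\,\frac{p_1'^2}{p_1}*\gamma_{43},
\]
whose right side integrates to $Cj_1$. The double integral is therefore at most $\sqrt{Cj_1(2\E F^2+e^{-\ell})}$ in absolute value. Hence $\E F^2\le\ell^C(j_1+\zeta+e^{-\ell})$. Divide by $k$ and use \eqref{eq:zeta}.
\end{proof}

The next lemma expands a query in Hermite polynomials, an approach also used in \cite{dkrs,dgklp}. The Gaussian H\"older inequality (F5) lets us bound all higher degrees at once, with no loss from the dimension of the noise.

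\begin{lemma}[Concentration of queries]\label{l:query}
Let $g(\varGamma)$ be the expectation of a query $f$ under \eqref{eq:prior}, and $\bar g=\E g(\varGamma)$. For even $q\le cd$,
\[
\|g-\bar g\|_q\le C\sqrt{q\,\bar g\,\E\lambda/d}+C\sqrt q\,e^{-cd/q}.
\]
\end{lemma}

\begin{proof}
For fixed $(x,w_2)$, define a function on standard Gaussian space $\R^k$ by
\[
h(u)=\E\big[f(x,(w_1+|z|u,w_2))\mid x,w_2\big].
\]
Let $h=\sum_{l\ge0}h_l$ be its Hermite expansion, and put $\mathsf T_th=\sum_lt^lh_l$. Then $g=\E_{x,w_2}h(\varGamma\hat z)$ and $\E h_0=\bar g$. By Mehler's formula,
\[
\nabla\mathsf T_{1/\sqrt2}h(u)=\E\big[Z\,f(x,(w_1+\sigma Z+\sigma u,w_2))\mid x,w_2\big].
\]
Replace $Z$ by $\E[Z\mid Y,x]$, apply Cauchy--Schwarz in each direction, and use $f^2\le f$. Averaging over $u$ gives
\begin{equation}\label{eq:hermite}
\sum_{l\ge1}l\,2^{-l}\|h_l\|_2^2\le\lambda h_0 .
\end{equation}

\emph{Degree one.} Write $h_1(u)=b^\top u$, so that $|b|^2\le2\lambda h_0$. Its contribution to $g$ is the Gaussian variable $\langle\E[b\hat z^\top],\varGamma\rangle$. Given $|x|$ and $|w_2|$, the second moment matrix of $\hat z$ is at most $2I/d$. For $\|M\|_F=1$ it follows that
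\[
\E[b^\top M\hat z]\le\big(2\bar g\,\E[\lambda|M\hat z|^2]\big)^{1/2}\le2\sqrt{\bar g\,\E\lambda/d}.
\]
This bounds the standard deviation of the Gaussian variable.

\emph{Higher degrees.} Let $\tilde h=\sum_{l\ge2}h_l$. The $q$-th moment of its contribution is $\E\prod_{i\le q}\tilde h^{(i)}(\varGamma\hat z_i)$, taken over $q$ independent copies of $(x,w_2)$. Let $I+D$ be the Gram matrix of the $\hat z_i$, and put $t=\|D\|$. Suppose $0<t\le1/2$. The decomposition
\[
I+D=t\,(I+D/t)+(1-t)I
\]
shows that the expectation over $\varGamma$ equals $\E\prod_i(\mathsf T_{\sqrt t}\tilde h^{(i)})(u_i)$. Here the $u_i$ are standard Gaussian vectors with joint covariance $(I+D/t)\otimes I_k\preceq2I$. By \eqref{eq:hermite}, $\|\mathsf T_{\sqrt t}\tilde h\|_2^2\le2t^2\lambda h_0$. By (F5), the expectation is at most $t^q\prod_i(2\lambda^{(i)}h_0^{(i)})^{1/2}$ in absolute value.

Condition on all the norms $|x|$ and $|w_2|$, which fixes the $\lambda^{(i)}$. Then $D$ is a sum of two matrices of the type in (F4), each multiplied on both sides by a diagonal contraction. Thus
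\[
\E[t^{2q}\one\{t\le\tfrac12\}]\le(Cq/d)^q,\qquad \P(t>\tfrac12)\le Ce^{-cd}.
\]
By Cauchy--Schwarz, the event $t\le1/2$ contributes at most $(Cq\bar g\,\E\lambda/d)^{q/2}$. On its complement, use H\"older's inequality and $\|\tilde h\|_q\le1+\sqrt q$. Taking $q$-th roots proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $(r,s)$ in the region defining $\Nj$ with $\J(r,s)\le2d/\Nj$. Let $q$ be the least even integer above $\log(100Q)$, and let $\ell=C\log(md)$. Lemmas~\ref{l:compare} and~\ref{l:query}, Markov's inequality and the hypotheses show that every fixed query satisfies
\[
|g-\bar g|\le\tfrac18\sqrt{\bar g/m}+\tfrac1{8m}
\]
with probability at least $1-e^{-q}$. Replacing $f$ by $1-f$ if needed, we may assume $\bar g\le1/2$.

On this event $\bar g$ is a valid answer. Indeed, if $|g-\bar g|>1/m$, then $\bar g\ge49/m$ and $|g-\bar g|\le\frac17\sqrt{\bar g/m}\le\bar g/49$. Then $g(1-g)\ge\bar g/4$, and the tolerance is at least $\frac12\sqrt{\bar g/m}$.

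Let the oracle answer $\bar g$ whenever this is valid. Fix the random seed of the algorithm. The answers $\bar g$ determine a sequence of queries and an output that do not depend on $\varGamma$. The actual run follows this sequence with probability at least $0.99$.

By Anderson's inequality, a fixed matrix lies within Frobenius distance $r\sqrt d$ of $\As$ with probability at most $e^{-cd}$, if $r>0$. If $s>0$, the same holds with $s\sqrt d$ for the off-diagonal block $30s\varGamma_2/\sqrt d$ of $\Ss$. Since $r\ge\epsilon_A$ or $s\ge\epsilon_\Sg$, the algorithm fails on some system in the class. For $s=0$ the covariance in \eqref{eq:prior} is fixed, and for $r=0$ the dynamics are fixed. This proves the other two claims.
\end{proof}

\section{Proof of Theorem~\ref{th:gap}}\label{a:gap}

\boldtitle{The Density.} Put $t=\log(1+\varrho)$, $\varOmega=\sqrt d/\epsilon=dW^4$ and $p_0=W^{-4}$. Fix a smooth function $g$ supported in $[0,1]$ with $\int g^2=1$. Let $q_1$ be the density $g^2$ rescaled to $[1/W,2/W]$, and $q_2$ its translate to $[\log W,\log W+1]$.

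The noise is a mixture of three parts. In the \emph{inner shell} ($i=1$) and the \emph{outer shell} ($i=2$), each of weight $p_0$, the variable $t$ has density proportional to
\[
q_i(t)\big(1+\tfrac12\cos\varOmega t\big).
\]
The remaining part is an isotropic Gaussian, whose variance $1-O(W^{-2})$ is chosen so that $\E\varrho^2=1$. This density is smooth and positive, with $\E\varrho^4\le100$ and $H\le C$. On either shell, averaging over periods gives $\E\cos\varOmega t=\frac14+O(1/W)$.

\boldtitle{Part (a).} In the coordinate $\tau_{r,s}$, the ripple has frequency
\[
\theta=\varOmega\,\frac{\mathrm dt}{\mathrm d\tau}=\frac{r+s\varrho}{\epsilon(1+\varrho)} .
\]
Near a given shell, $\theta$ varies by a bounded factor. Suppose it is of order $\theta_0\le c$ there. Let $\chi(t)$ be a smooth cutoff equal to $1$ near that shell. For the inner shell we take it equal to $1$ on $[\frac1{2W},\frac3W]$ and supported in $[\frac1{4W},\frac4W]$.

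Apply (F1) with $F=\chi\sin(\varOmega t)/\theta$, viewed as a function of $\tau$. Its derivative is $\chi\cos\varOmega t+O(W/\varOmega)$ on the support of $\chi$. Adding $Z$ changes the phase by $O(\theta_0|Z|)$. The other two parts of the mixture reach the support of $\chi$ with probability $o(p_0)$. Hence $\E F'\ge p_0/8$ and $\E F^2\le Cp_0/\theta_0^2$, so
\[
\J(r,s)\ge cp_0\theta_0^2/d .
\]
For $s=0$ and $\epsilon\le r\le c\epsilon W$, use the outer shell, where $\theta_0\asymp r/(\epsilon W)$. For $r\le c\epsilon$ and $\epsilon\le s\le c\epsilon W$, use the inner shell, where $\theta_0\asymp(r+s/W)/\epsilon$. In both cases $\theta_0\ge c/W$. For larger $r$ or $s$, use $\J\ge s^2+r^2/2$. We obtain
\begin{equation}\label{eq:axes}
\J(r,s)\ge\frac{c}{dW^6}\quad\text{if }(s=0,\ r\ge\epsilon)\ \text{ or }\ (r\le c\epsilon,\ s\ge\epsilon).
\end{equation}
Thus $N_A,N_\Sg\le Cd^2W^6$, and Theorem~\ref{th:upper} gives (a).

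\boldtitle{Part (c).} Take $r=s=\xi\epsilon$ with $\xi=\log W$. Up to a translation, $\tau=\varOmega t/\xi$. On each shell, $\tau$ therefore has density proportional to $G(\tau)^2(1+\frac12\cos\xi\tau)$, where $\int G^2=1$ and $\int G'^2\le C\xi^2W^2/\varOmega^2$.

Let $\bar G(y)=\E G(y-Z)$. Up to normalization, the smoothed density at $y$ is at least $\frac12\E G(y-Z)^2\ge\frac12\bar G(y)^2$. Write $G^2=\bar G^2+(G-\bar G)(G+\bar G)$. The derivative of the smoothed density is then at most
\[
\bar G(y)^2\,\xi e^{-\xi^2/2}+3\big(\E G(y-Z)^2\big)^{1/2}\big(\E[Z^2(G(y-Z)-\bar G(y))^2]\big)^{1/2}
\]
in absolute value. Also $\int\E[Z^2(G(y-Z)-\bar G(y))^2]\,\mathrm dy\le4\int G'^2$. So each smoothed shell has Fisher information at most $C(\xi^2e^{-\xi^2}+\xi^2W^{-6})$.

The Gaussian part has information at most $Cr^2$, by Example~\ref{ex:mix}, and $a(r)\le Hr^2$. By convexity, $\J(r,r)\le C\xi^2\epsilon^2$. Hence $\Nj\ge cd^2W^8/\log^2W$, and Theorem~\ref{th:lower} gives (c).

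\boldtitle{Part (b).} Use blocks of size $n=d^2W^6\log^CW$. By the initialization in \ref{a:upper}, the tandem estimate provides a ball of candidates $(A,P)$ that contains $(\As,\Ss^{-1/2})$. Every candidate has residual
\[
v=\varrho B\omega+\Delta x/\sqrt d,\qquad \|B-I\|_F,\ \|\Delta\|_F\le W^{-3},
\]
where $B=P\Ss^{1/2}$ and $\Delta=P(\As-A)$. Let $\chi$ be the inner cutoff, put $\tilde t=\log(1+|v|)$, and define the score
\[
\Lambda(A,P)=\E\big[\chi(\tilde t)\cos\varOmega\tilde t\,\big].
\]
On a new block, maximize the empirical score over a net of the ball with mesh $W^{-C}$. The net has logarithmic size $O(d^2\log W)$, and the summands have variance $O(p_0)$. By Bernstein's inequality, all empirical scores are within $p_0/W$ of their means, with probability $1-o(1)$. The score is Lipschitz with a constant polynomial in $W$, and equals $p_0(\frac14+O(1/W))$ at the truth. So the maximizer has $\Lambda\ge p_0(\frac14-O(1/W))$.

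For any candidate, the parts other than the inner shell contribute $O(p_0/W)$ to $\Lambda$. On the inner shell the cutoff equals $1$ except with probability $O(1/W)$. Put $b=|B\omega|$ and $e=B\omega/b$. Then
\[
\varOmega\tilde t=\varOmega\log(1+\varrho b)+\frac{e^\top\Delta x}{\epsilon(1+\varrho b)}+O\big(\varOmega W|\Delta x|^2/d\big),
\]
and the last term has mean $O(1/W)$. Averaging over the Gaussian $x$ multiplies $\cos(\varOmega\log(1+\varrho b))$ by $\exp(-|\Delta^\top e|^2/2\epsilon^2)$, up to an error $O(1/W)$. Since $|b-1|\le W^{-3}$, the phase $\varOmega(\log(1+\varrho b)-t)$ changes by $O(W^{-3})$ in each period of the ripple. So the average of this cosine over $\varrho$ is at most $\frac14+O(1/W)$ in absolute value. Therefore
\[
\Lambda\le p_0\Big(\tfrac14\,\E\exp\big(-|\Delta^\top e|^2/2\epsilon^2\big)+O(1/W)\Big).
\]
By the Paley--Zygmund inequality, the expectation is at most $1-c\min\{1,\|\Delta\|_F^2/(d\epsilon^2)\}$. The maximizer thus satisfies $\|A-\As\|_F\le C\epsilon\sqrt{d/W}$.

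Now run the annealed estimator with this $A$ as its initial $\hA$, with $r=c\epsilon$, and with the usual initial $P$ and $s$. Since $W^{-1/2}\ll\eta$, the invariant \eqref{eq:inv} holds at the start. Every round has $r\le c\epsilon$ and $s\ge\epsilon$, where \eqref{eq:axes} applies. The proof of Theorem~\ref{th:upper} then gives (b). \qed

\section{Technical Tools}\label{a:tools}

We use the following known facts.

\boldtitle{(F1) Fisher Information.} Let $Y=X+\beta Z$ have density $p$, with $Z$ an independent standard Gaussian. Then $-p'/p=\E[Z\mid Y]/\beta$, and so $\I(Y)\le\beta^{-2}$. Fisher information is convex in the density and does not increase under convolution. For differentiable $F$ for which integration by parts is valid, $\I(Y)\ge(\E F'(Y))^2/\E F(Y)^2$.

\boldtitle{(F2) Gaussian Smoothing.} For bounded $f$, the function $f*\gamma_\beta$ is entire, and
\[
|(f*\gamma_\beta)^{(k)}(t)|^2\le k!\,\beta^{-2k}\,(f^2*\gamma_\beta)(t).
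\]
This is Cauchy--Schwarz against the $k$-th Hermite polynomial.

\boldtitle{(F3) Concentration.} Let $t\ge1$. If $x$ is centered and sub-Gaussian with variance proxy $\sigma^2$, then $|Mx|\le C\sigma\sqrt t\,\|M\|_F$ with probability at least $1-e^{-t}$. This applies to $\sqrt d\,\omega$ with $\sigma=1$. For symmetric $S$, with the same probability,
\[
|\omega^\top S\omega-\tr S/d|\le Ct\,\|S\|_F/d .
\]
See \cite[Chapters 3 and 6]{vershynin}.

\boldtitle{(F4) Gram Matrices.} Let $G$ be the Gram matrix of $q$ independent uniform unit vectors in dimension at least $d/2$. If $q+t\le cd$, then
\[
\P\big(\|G-I\|>C\sqrt{(q+t)/d}\big)\le Ce^{-t}.
\]
This follows from \cite[Theorem 4.6.1]{vershynin} by normalizing the columns of a Gaussian matrix.

\boldtitle{(F5) Gaussian H\"older Inequality} \cite[Theorem 1(i)]{cdp}. Let $u_1,\dots,u_q$ be jointly Gaussian vectors, each standard, whose joint covariance is at most $2I$. Then for measurable $f_1,\dots,f_q$,
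\[
\E\prod_i|f_i(u_i)|\le\prod_i\|f_i(u_i)\|_2 .
\]

\end{document}
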